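\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[numbers]{natbib}
\newcommand{\R}{\mathbb R}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\vol}{\operatorname{Vol}}
\newcommand{\comp}{\operatorname{Comp}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{regcond}{Condition}

\begin{document}

\title{Exponential families whose parametric complexity\\ has no higher-order terms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rissanen's formula approximates the parametric complexity of a model in terms of its Fisher information volume. For exponential families, Dowty has computed the corrections to all orders. This paper asks when every correction vanishes, which is the multivariate form of Daniels' question of when the saddlepoint approximation is exact. We answer this in every dimension, for steep families whose characteristic functions decay at comparable rates in all directions. Besides the normal location family, the solutions are explicit networks, with arbitrary non-negative feedback, assembled from two kinds of block. One is the inverse Gaussian distribution, and the other is an exceptional three-dimensional distribution which appears to be new. With no condition on the characteristic function, we show that the normal location family is the only regular exponential family for which Rissanen's formula is exact. We also identify the correction terms as Taylor coefficients of the volume of a Kullback--Leibler ball.
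\end{abstract}

\section{Introduction}
\label{S:intro}

In minimum description length (MDL) inference, a model is penalized by its parametric complexity, the logarithm of the integral of the maximized likelihood over all samples of size $n$ \citep{Shtarkov87}. Let $\comp(K)$ be this quantity when the integral is confined to samples whose maximum likelihood estimate lies in a compact set $K$. For a $d$-dimensional model, \citet{Rissanen96} showed that
\begin{equation}
\label{E:rissanen}
\comp(K)=\frac d2\log\frac n{2\pi}+\log\vol(K)
\end{equation}
up to an error $o(1)$, where $\vol$ is the Fisher information volume. For independent observations from an exponential family satisfying Cram\'er's condition, \citet{Dowty15} refined this to an asymptotic series
\begin{equation}
\label{E:dowty}
\comp(K)\sim\frac d2\log\frac n{2\pi}+\log\int_K\Big(1+\sum_{i\ge1}F_i(\theta)n^{-i}\Big)\,d\vol(\theta).
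\end{equation}
He observed that every $F_i$ vanishes for normal data with known variance, where (\ref{E:rissanen}) is exact, and he left the geometrical meaning of the $F_i$ open. Our aim is to find the other families for which all of these terms vanish.

Formula (\ref{E:rissanen}) holds for all $K$ precisely when the saddlepoint approximation \citep{Daniels54} is the true density of the sample mean. For $d=1$, this happens for all $n$ only for the normal and inverse Gaussian families, with the gamma family joining them if renormalization is allowed \citep{Daniels80,BlaesildJensen85}. In higher dimensions, examples have been built by hierarchical combination of one-dimensional ones \citep{BNB83,BlaesildJensen85,BNB88}. The question also arises in work on exact formulae for the complexity \citep{SuzukiYamanishi18} and on horizon-independent prediction \citep{BartlettEtAl13}. \citet{Harremoes18}, discussing the renormalized problem, regarded a catalogue in two or more dimensions as inaccessible. We know of no earlier classification for general $d$, with or without renormalization.

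We treat the problem without renormalization. Split the co-ordinates of $x\in(0,\infty)^d$ into blocks $B$, each of size \emph{one or three}. Give each block a linear form $L_B$ with non-negative coefficients and a constant $c_B$, subject to the bound (\ref{E:cbound}) below, and put
\begin{equation}
\label{E:network}
\phi(x)=\frac12\sum_B\Big\{\big(1+L_B(x)\big)^2s_B+\frac{c_B}{s_B}\Big\},
\qquad s_B=\sum_{i\in B}\frac1{x_i}.
\end{equation}
We show that $\phi$ is the Legendre transform of the log-partition function of an exponential family, which we call an inverse Gaussian network, and that (\ref{E:rissanen}) is exact for this family at every sample size. Our main result, Theorem \ref{T:main}, is the converse: under the two conditions of Section \ref{S:defns}, \emph{the normal location family and these networks are the only families, up to affine transformations, for which all the $F_i$ vanish}. The second of these conditions is an isotropic form of Cram\'er's condition. It cannot be omitted in general, but it is not needed for regular families, where only the normal family survives (Theorem \ref{T:regular}).

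Section \ref{S:defns} fixes notation and states the conditions. Section \ref{S:geometry} interprets the $F_i$ geometrically, Section \ref{S:networks} describes the networks, and Section \ref{S:classification} states the classification. Examples follow in Section \ref{S:examples} and a summary in Section \ref{S:summary}. The proofs are collected in Appendix \ref{S:proofs}.

\section{Definitions and regularity conditions}
\label{S:defns}

Let $Q$ be a probability measure on $\R^d$ which is not carried by a hyperplane, and let $\psi(\theta)=\log\int e^{\theta\cdot x}dQ(x)$. Let $\Theta$ be the interior of the set where $\psi$ is finite, and assume $0\in\Theta$. The natural exponential family $\cM$ consists of the measures $e^{\theta\cdot x-\psi(\theta)}Q$ for $\theta\in\Theta$. It is \emph{regular} if $\psi=\infty$ off $\Theta$.

Write $g=\nabla^2\psi$ for the Fisher information, $\Xi=\nabla\psi(\Theta)$ for the expectation parameter space, and $\phi$ for the Legendre transform of $\psi$. We call $\phi$ the \emph{rate function}. It determines $\cM$, and changing the generating measure only adds an affine function to it. Put
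$$w(x)=\sqrt{\det\nabla^2\phi(x)},\qquad D(x,\theta)=\phi(x)+\psi(\theta)-x\cdot\theta .$$
Then $w\,dx$ is the Fisher information volume on $\Xi$, and $D(x,\theta)$ is the Kullback--Leibler divergence from the member of $\cM$ with mean $x$ to the member with parameter $\theta$.

Call $\cM$ \emph{exact} if (\ref{E:rissanen}) holds for all $n\ge1$ and all compact $K\subseteq\Theta$. Since $e^{\comp(K)}$ is the integral of $e^{n\phi}$ over $\nabla\psi(K)$ against the law of the sample mean under $Q$, exactness says that on $\Xi$ the sample mean has the saddlepoint density
\begin{equation}
\label{E:saddle}
q_n(x,\theta)=\Big(\frac n{2\pi}\Big)^{d/2}w(x)\,e^{-nD(x,\theta)}.
\end{equation}

The $F_i$ are the coefficients of the Edgeworth series evaluated at the mean \citep{Dowty15}. In other words, with $F_0=1$ and $x=\nabla\psi(\theta)$, the series $\sum F_i(\theta)n^{-i}$ is the formal expansion about $z=0$ of
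\begin{equation}
\label{E:Fdefn}
\Big(\frac n{2\pi}\Big)^{d/2}\sqrt{\det g(\theta)}\int e^{nD(x,\theta+\mathrm iz)}\,dz .
\end{equation}
Each $F_i$ is a polynomial in the derivatives of $\psi$ and the entries of $g^{-1}$. It is therefore defined for any analytic $\psi$ with positive definite Hessian, whether or not $\psi$ comes from a measure.

The main theorem uses the following two conditions.

\begin{regcond}
\label{C:steep}
The family is steep, that is, $\Xi$ is the interior of the convex hull of the support of $Q$ \citep{BN78}.
\end{regcond}

\begin{regcond}
\label{C:iso}
The characteristic function $\hat Q(z)$ tends to $0$ as $|z|\to\infty$, and there is a constant $C$ such that $|\hat Q(z')|\ge|\hat Q(z)|^C$ whenever $|z|=|z'|$ is sufficiently large.
\end{regcond}

When $d=1$, Condition \ref{C:iso} holds for every distribution with a density. For $d>1$, it excludes families such as the product of a normal and an inverse Gaussian family, whose smoothness is of different orders in different directions.

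\section{The geometry of the higher-order terms}
\label{S:geometry}

Our first result shows that the $F_i$ measure how far Kullback--Leibler balls are from having the volume of ellipsoids. It also turns the vanishing of the $F_i$ into a finite-sample identity.

\begin{theorem}
\label{T:volume}
Let $\psi$ be analytic, with positive definite Hessian, on an open convex set $\Theta$.

(i) If $x=\nabla\psi(\theta)$ and $r>0$ is small, then the Lebesgue measure of $\{\theta':D(x,\theta')\le r\}$ is given by the convergent series
\begin{equation}
\label{E:ball}
w(x)\,(2\pi r)^{d/2}\sum_{i\ge0}\frac{F_i(\theta)\,(-r)^i}{\Gamma(d/2+i+1)} .
\end{equation}

(ii) Suppose that $\Xi$ is convex and that $\phi\to\infty$ at every boundary point of $\Xi$. If $F_i\equiv0$ for all $i\ge1$, then (\ref{E:saddle}) is a probability density on $\Xi$ for all $\theta$ and all real $n>0$, and under this density $nD(x,\theta)$ has the gamma distribution with shape $d/2$ and unit scale. Conversely, if (\ref{E:saddle}) is a probability density for all $\theta$ and all large integers $n$, then $F_i\equiv0$ for all $i\ge1$.
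\end{theorem}

\begin{proof}
See Section \ref{S:proof_volume}.
\end{proof}

So the $F_i$ vanish when the small sections of the graph of $\psi$ have the same volumes as those of its osculating paraboloids. Related properties of convex hypersurfaces are studied in \citep{Agranovsky19}. We will need the following local consequence, whose proof adapts Siegel's classical dimension count for algebraic dependence.

\begin{lemma}
\label{L:algebraic}
If $F_i\equiv0$ for all $i\ge1$ near some point, then $P(\theta,\psi(\theta))=0$ for a non-zero polynomial $P$ of total degree at most $2^d$.
\end{lemma}

\begin{proof}
See Section \ref{S:proof_algebraic}.
\end{proof}

\section{Inverse Gaussian networks}
\label{S:networks}

Fix a partition of $\{1,\dots,d\}$ into blocks of size one or three. For each block $B$, let $L_B(x)=\sum_{j=1}^da_{Bj}x_j$ with all $a_{Bj}\ge0$, and let $c_B$ be a real number with
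\begin{equation}
\label{E:cbound}
c_B=0\ \mbox{ if }|B|=1,\qquad c_B\le\Big(\sum_{j\in B}\sqrt{a_{Bj}}\Big)^4\ \mbox{ if }|B|=3 .
\end{equation}
Write $T_B=1+L_B(x)$, and write $x_B$ for $x$ with its co-ordinates outside $B$ set to zero.

\begin{theorem}
\label{T:network}
Up to an affine term, (\ref{E:network}) is the rate function of an exact family on $(0,\infty)^d$. This family is infinitely divisible and satisfies Conditions \ref{C:steep} and \ref{C:iso}. Its sample mean has density (\ref{E:saddle}) with
\begin{equation}
\label{E:w}
w(x)=\det\big[T_B\delta_{BB'}-L_B(x_{B'})\big]_{B,B'}\ \prod_{|B|=3}\Big(T_B^2-\frac{c_B}{s_B^2}\Big)\ \prod_{i=1}^dx_i^{-3/2}.
\end{equation}
\end{theorem}

\begin{proof}
See Section \ref{S:proof_network}.
\end{proof}

\begin{remark}
When every $c_B\le0$, one can think of block $B$ as a L\'evy process run for the time $T_B$, which itself depends on the outputs of all the blocks. Networks of singletons without cycles are hierarchical models of the kind studied in \citep{BNB83,BNB88}. With cycles, the determinant in (\ref{E:w}) is the one familiar from the Lagrange--Good formula \citep{Good60} and from the first-passage laws of additive L\'evy fields \citep{ChaumontMarolleau20}; compare also the reciprocity of \citep{LetacMora90}. The feedback construction is therefore classical. Its compatibility with exactness, and the blocks of size three, appear to be new.
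\end{remark}

\section{The classification}
\label{S:classification}

\begin{theorem}
\label{T:main}
Let $\cM$ satisfy Conditions \ref{C:steep} and \ref{C:iso}, in any dimension $d$. Then the following are equivalent:
\begin{enumerate}
\item[(a)] $F_i\equiv0$ for all $i\ge1$;
\item[(b)] $\cM$ is exact;
\item[(c)] after an invertible affine transformation of the data, $\cM$ is the normal location family or an inverse Gaussian network.
\end{enumerate}
\end{theorem}

\begin{proof}
See Section \ref{S:proof_main}, and Remark \ref{R:idea} for an outline.
\end{proof}

\begin{remark}
\label{R:idea}
Rather than solving the differential equations $F_i=0$, we treat the sample size as a continuous variable $t$, so that (\ref{E:saddle}) describes a L\'evy process. Outside the normal case, its transition density is an entire function of $t$. This makes $t\phi(x/t)$ a polynomial in $t$ whose Hessian determinant is a perfect square. As $t\to0$, the density limits the number of co-ordinates which one small jump can move. Together with Lemma \ref{L:algebraic}, this shows that $\phi$ is a rational function with few possible poles, and the perfect square decides which of them occur.
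\end{remark}

The networks are steep but not regular. Among regular families, which are the ones most often used in MDL, there is a complete answer with no further conditions.

\begin{theorem}
\label{T:regular}
If $\cM$ is regular and $F_i\equiv0$ for all $i\ge1$, then $\cM$ is a normal location family.
\end{theorem}

\begin{proof}
See Section \ref{S:proof_regular}.
\end{proof}

In particular, a regular exact family is normal. Indeed, for any exact family the density (\ref{E:saddle}) gives a neighbourhood of the mean a mass $1-O(e^{-cn})$, and this is all that the proof of the converse in Theorem \ref{T:volume}(ii) uses.

\section{Examples}
\label{S:examples}

\subsection{Two dimensions}

For $d=2$, the non-normal families of Theorem \ref{T:main} are given by
$$\phi(x)=\frac{(1+ax_2)^2}{2x_1}+\frac{(1+a'x_1)^2}{2x_2},\qquad w(x)=\frac{1+a'x_1+ax_2}{(x_1x_2)^{3/2}},$$
where $a,a'\ge0$. The co-ordinates are independent inverse Gaussian variables when $a=a'=0$, and each drives the other when $aa'>0$.

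\subsection{The exceptional block}
\label{S:triple}

Take $d=3$, a single block, $L_B=0$ and $c_B=c\le0$. Put $s=\sum1/x_i$ and $\ell=\sum\sqrt{2\lambda_i}$. Then exactness amounts to the identity
\begin{equation}
\label{E:triple}
\int_{(0,\infty)^3}\frac{t\,(t^2-c/s^2)}{(2\pi\,x_1x_2x_3)^{3/2}}\ e^{-(t^2s+c/s)/2-\lambda\cdot x}\,dx=e^{-t\sqrt{\ell^2+c}}
\end{equation}
for $t>0$, $\lambda_i>0$ and $\ell^2+c>0$. To prove it, we use the classical integral
\begin{equation}
\label{E:levy}
\int_0^\infty(2\pi s)^{-1/2}e^{-(t^2s+v^2/s)/2}\,ds=t^{-1}e^{-tv}\qquad(t,v>0).
\end{equation}
Let $m(s)\,ds$ be the image of $(2\pi x_1x_2x_3)^{-3/2}e^{-\lambda\cdot x}dx$ under $x\mapsto s$. Three applications of (\ref{E:levy}) give $\int e^{-t^2s/2}m(s)\,ds=t^{-3}e^{-t\ell}$. Comparing this with (\ref{E:levy}) shows that $m(0)=0$ and $2m'(s)=(2\pi s)^{-1/2}e^{-\ell^2/2s}$. Integration by parts turns the left-hand side of (\ref{E:triple}) into $2t\int m'(s)e^{-(t^2s+c/s)/2}ds$, which equals the right-hand side by (\ref{E:levy}).

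\subsection{An exact family of positive definite matrices}
\label{S:matrices}

Without Condition \ref{C:iso}, the support of an exact family need not even be polyhedral. On the cone where $x_1>0$ and $\Delta=x_1x_3-x_2^2>0$, let
$$\phi(x)=\frac{x_3}{2\Delta}+\frac{x_1^2}{2x_3}=\max_{u\in\R^3}\{u_1+x\cdot\theta(u)\},\qquad
\theta(u)=\Big(u_3-\frac{u_1^2}2,\ -u_1u_2,\ -\frac{u_2^2+u_3^2}2\Big).$$
This function is convex and tends to infinity at the boundary. The Jacobian determinant of $\theta(u)$ is $J=u_2^2-u_1^2u_3$, which equals $-1/\Delta$ at the maximizer, so $\nabla^2\phi$ is positive definite.

As a function of $u$, $e^{-nD}$ is proportional to a normal density. Under this density $u_1$ and $u_2$ have variances $x_3/(n\Delta)$ and $x_1/(n\Delta)$, while $u_3$ is independent of them and has mean $x_1/x_3$. The mean of $J$ therefore does not depend on $n$. So all the $F_i$ vanish, by (\ref{E:laplace}) below, and Theorem \ref{T:volume}(ii) gives an exact, infinitely divisible family of $2\times2$ positive definite matrices.

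\section{Summary}
\label{S:summary}

Under Conditions \ref{C:steep} and \ref{C:iso}, we have found every exponential family for which Rissanen's formula, or equivalently the saddlepoint approximation, is exact. In passing from one dimension to many, the inverse Gaussian family acquires feedback and a single new building block, of dimension three. Among regular families, exactness characterizes the normal location family with no further assumption. We have not classified the non-regular families which violate Condition \ref{C:iso}, and Section \ref{S:matrices} shows that they include further types. Nor have we treated families, such as the gamma family, whose $F_i$ are non-zero constants.

\appendix

\section{Proofs}
\label{S:proofs}

We use standard facts about L\'evy processes from \citep{Sato99} and about semialgebraic functions from \citep{BCR98}. In particular, an analytic algebraic function on $\R^d$ or on a half-line is semialgebraic, and a positive semialgebraic function of $R$ is asymptotic to a multiple of a power of $R$ as $R\to\infty$. In estimates, $c$ and $C$ denote positive constants which may change from line to line.

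\subsection{Proof of Theorem \ref{T:volume}}
\label{S:proof_volume}

Expand (\ref{E:Fdefn}) by Wick's formula. A term with $m$ cumulants and $e$ contractions has order $n^{m-e}$ and sign $(-1)^e$. The same term occurs in Laplace's expansion of $\int e^{-nD(x,\theta+z)}dz$, with sign $(-1)^m$. Hence
\begin{equation}
\label{E:laplace}
\Big(\frac n{2\pi}\Big)^{d/2}\int e^{-nD(x,\theta')}\,d\theta'\sim w(x)\sum_{i\ge0}F_i(\theta)(-n)^{-i},
\end{equation}
where the integral is over a neighbourhood of $\theta$. By the analytic Morse lemma, the volume in (i) is $r^{d/2}$ times a convergent power series. Watson's lemma and (\ref{E:laplace}) identify its coefficients, which proves (i).

For a smooth function $f$ on $\Xi$, let $\mathcal Af$ be Laplace's expansion of $\int f(x)q_n(x,\theta)\,dx$ about $x=\nabla\psi(\theta)$. Identifying $\Theta$ with $\Xi$, we have $\mathcal A=1+O(n^{-1})$, so $\mathcal A$ is injective on formal series in $n^{-1}$. Moreover
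\begin{equation}
\label{E:mass}
\mathcal A\Big(\sum_{i\ge0}F_in^{-i}\Big)=1 .
\end{equation}
When $\psi$ comes from a smooth, compactly supported density, this says that the saddlepoint expansion \citep{BNCox79} has total mass one. At each order, (\ref{E:mass}) is a polynomial identity in $g^{-1}$ and finitely many derivatives of $\psi$. The cumulants of such densities, up to any fixed order, fill an open set, so (\ref{E:mass}) holds for every $\psi$. Thus the $F_i$ with $i\ge1$ all vanish if and only if $\mathcal A1=1$. This gives the converse statement in (ii).

Now suppose $\mathcal A1=1$. By the Morse lemma again,
$$\int_{\{x:D(x,\theta)\le r\}}w(x)\,dx=\frac{(2\pi r)^{d/2}}{\Gamma(d/2+1)}$$
for small $r$. The domains of integration are compact subsets of $\Xi$, and $D(\cdot,\theta)$ has no critical point except its minimum. So the left-hand side is analytic in $r>0$, and the identity holds for all $r$. This proves (ii).

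\subsection{Proof of Lemma \ref{L:algebraic}}
\label{S:proof_algebraic}

For an analytic function $f(\theta)$, let $M_f(n,x)$ be Laplace's expansion of $(n/2\pi)^{d/2}\int fe^{-nD(x,\theta)}d\theta$. Such expansions can be differentiated term by term in $x$ and $n$. Multiplying the integrand by $\theta_i$ applies the operator $\partial_i\phi+n^{-1}\partial/\partial x_i$ to $M_f$, and multiplying it by $D$ applies $d/(2n)-\partial/\partial n$. Now $M_1=w$ by (\ref{E:laplace}), and $\psi=D+x\cdot\theta-\phi(x)$. So if $f$ is a polynomial of degree at most $k$ in $\theta$ and $\psi(\theta)$, then $M_f$ is a polynomial of degree at most $k$ in $n^{-1}$.

If such an $f$ vanishes to order exactly $j$ at a point, then the expansion $M_{f^2}$ at that point begins with a positive multiple of $n^{-j}$. Hence $j\le2k$. These functions are therefore determined by their Taylor polynomials of degree $2k$, and so form a space of dimension at most $\binom{2k+d}d\sim2^dk^d/d!$. For large $k$, this is less than the dimension of the polynomials of degree at most $k$ in $d+1$ variables, so $\psi$ satisfies an irreducible polynomial equation. If that equation has degree $N$, then the dimension of the space is asymptotic to $Nk^d/d!$. Thus $N\le2^d$.

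\subsection{Proof of Theorem \ref{T:network}}
\label{S:proof_network}

Let $\Phi_B(T,x_B)=(T^2s_B+c_B/s_B)/2$ and $y_B=T^2-c_B/s_B^2$. The Hessian of $\Phi_B$ in $x_B$ is
$$H_B=y_B\operatorname{diag}(x_i^{-3})+c_Bs_B^{-3}\,\nabla s_B\nabla s_B^T .$$
Relative to $\operatorname{diag}(x_i^{-3})$, it has the eigenvalue $T^2$ once and the eigenvalue $y_B$ with multiplicity $|B|-1$. Since $\Phi_B$ is homogeneous of degree one in $(T,x_B)$,
$$\nabla^2\phi(v,v)=\sum_BH_B(\tilde v_B,\tilde v_B),\qquad\tilde v_B=v_B-x_BL_B(v)/T_B,$$
where $H_B$ is evaluated at $T=T_B$. The map $v\mapsto\tilde v$ has determinant $\det[\delta_{BB'}-L_B(x_{B'})/T_B]$. This is positive, because the subtracted matrix is non-negative with row sums less than one. Hence $\det\nabla^2\phi$ is the square of the right-hand side of (\ref{E:w}).

By the Cauchy--Schwarz inequality, the infimum of $T_Bs_B$ over the orthant is $(\sum_{j\in B}\sqrt{a_{Bj}})^2$, and it is not attained. So, for a block of size three, the bound (\ref{E:cbound}) holds if and only if $y_B>0$ everywhere. In particular $\nabla^2\phi$ is positive definite. Clearly $\phi\to\infty$ at the boundary of the orthant.

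We next show that the $F_i$ vanish. For a single block with $L_B=0$ and $c_B\le0$, this follows from Theorem \ref{T:volume}(ii) and either (\ref{E:levy}) or (\ref{E:triple}). Each $F_i$ is rational in $(x,c_B)$, so it also vanishes for $c_B>0$. Write $-\Psi_B(\lambda'_B)$ for the Legendre transform of $\Phi_B(1,\cdot)$ at $-\lambda'_B$, and $a_B$ for the coefficient vector of $L_B$. The natural parameter $\theta=-\lambda$ of the network and its log-partition function are given locally by
$$\lambda=\lambda'-\sum_Ba_B\Psi_B(\lambda'_B),\qquad\psi=-\sum_B\Psi_B(\lambda'_B).$$
In these co-ordinates,
$$D=\sum_B\big\{\Phi_B(T_B,x_B)+\lambda'_B\cdot x_B-T_B\Psi_B(\lambda'_B)\big\},\qquad
d\lambda=\det\Big(I-\sum_Ba_B\nabla\Psi_B^T\Big)\,d\lambda'.$$
The determinant is affine in each $\nabla\Psi_B$ separately. Integrating by parts in $\lambda'_B$, we can therefore replace $\nabla\Psi_B$ by the constant $x_B/T_B$ in (\ref{E:laplace}) without changing the expansion. The integral then factors into those of the single blocks, at sample sizes $nT_B$. Its expansion has only one term, so $F_i\equiv0$ for $i\ge1$. Note that this paragraph is local and does not use the signs of the $a_{Bj}$.

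By Theorem \ref{T:volume}(ii), $e^{t\psi}$ is a Laplace transform for every $t>0$, and the resulting family is exact. It is steep because $\Xi$ is the whole orthant. Finally, $\eps\phi(\eps x)\to\sum1/(2x_i)$ as $\eps\to0$. So if $X_t$ is the L\'evy process generated by a member of the family, then $\eps^{-2}X_\eps$ converges in law to a vector of independent positive $\frac12$-stable variables. The characteristic exponents converge uniformly on the unit sphere, which gives $-\log|\hat Q(z)|\asymp|z|^{1/2}$ and hence Condition \ref{C:iso}.

\subsection{Proof of Theorem \ref{T:main}}
\label{S:proof_main}

Since $\hat Q\to0$, no hyperplane has positive $Q$-measure. So $\phi\to\infty$ at the boundary of $\Xi$, and the sample mean lies in $\Xi$ almost surely when $n>d$. Theorem \ref{T:volume}(ii) and the uniqueness of Laplace transforms now show that (a) and (b) are equivalent. Theorem \ref{T:network} and the normal case show that (c) implies (b). We assume (a) and prove (c) in eight steps, using the following lemma twice.

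\begin{lemma}
\label{L:entire}
Let $U>0$ and $V$ be analytic on a connected open subset of $\R^m$. If $Ue^{-rV}$ extends to an entire function $E_r$ for every $r>0$, then $U$ and $V$ extend to entire functions.
\end{lemma}

\begin{proof}
We have $E_rE_{r'}=E_{(r+r')/2}^2$. So if $o(r)$ is the order of $E_r$ along an irreducible hypersurface, then $2^{-j}(o(2)-o(1))=o(1+2^{-j})-o(1)$ is an integer for all $j$. Hence $o(2)=o(1)$, and $e^{-V}=E_2/E_1$ is entire and has no zeros.
\end{proof}

{\em Step 1: a L\'evy process and its index.}
Put $\Phi(t,x)=t\phi(x/t)\ge0$ and $W=\sqrt{\det\nabla_x^2\Phi}$. By Theorem \ref{T:volume}(ii), $Q$ is the law at time one of a L\'evy process $X_t$ with density
\begin{equation}
\label{E:pt}
p_t(x)=(2\p\pi)^{-d/2}\,W(t,x)\,e^{-\Phi(t,x)}\qquad(x\in t\Xi),
\end{equation}
and the law of $\Phi(t,X_t)$ does not depend on $t$. Let $\nu$ be the L\'evy measure.

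The function $\psi$ is holomorphic on $\Theta+\mathrm i\R^d$ and is algebraic by Lemma \ref{L:algebraic}. Hence $\phi$ is algebraic and $\re\psi(\mathrm iz)$ is semialgebraic. By Condition \ref{C:iso}, there is an $\alpha\in(0,2]$ with
\begin{equation}
\label{E:index}
-\re\psi(\mathrm iz)\asymp|z|^\alpha\qquad(|z|\to\infty).
\end{equation}

If $\alpha>1$, then Fourier inversion shows that every $p_t$ is entire, so $\Xi=\R^d$. By Lemma \ref{L:entire}, $\phi$ is entire and, being algebraic, it is a polynomial. It is strictly convex, so it grows faster than linearly on every ray, and $\Theta=\R^d$. Then $\psi$ is also a polynomial. A L\'evy exponent grows at most quadratically on $\mathrm i\R^d$, so $\cM$ is normal. From now on, let $\alpha\le1$.

{\em Step 2: $\alpha<1$ and $\Xi$ is a cone containing no line.}
By (\ref{E:index}), there are centres $m_t$ such that the variables $t^{-1/\alpha}(X_t-m_t)$, $t\le1$, are tight and have uniformly bounded densities. These densities are $(2\pi)^{-d/2}\sqrt{\det\nabla^2f_t}\,e^{-f_t}$, where $f_t(y)=\Phi(t,m_t+t^{1/\alpha}y)$.

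For large $C$, the convex set $\{|y|\le C,\ f_t\le C\}$ has probability at least $1/2$. Deleting a boundary layer of small fixed width leaves a set $E_t$ of probability at least $1/4$, on which $|\nabla f_t|$ is uniformly bounded by convexity. The Cauchy--Schwarz inequality shows that the volume $\int_{E_t}\det\nabla^2f_t$ of $\nabla f_t(E_t)$ is bounded below. But $\nabla f_t(E_t)\subseteq t^{1/\alpha}\Theta$. Letting $t\to0$, we see that the recession cone of $\Theta$ has non-empty interior.

Let $-\lambda$ lie in that interior. Then $\psi(-R\lambda)$ grows at most polynomially in $R$, so $\lambda\cdot x\ge0$ on the support of $\nu$. As this holds for an open set of $\lambda$, we even have $\lambda\cdot x\ge c|x|$ there.

By (\ref{E:index}), the process has no Gaussian part and $\int(1-\cos z\cdot x)\,d\nu\asymp|z|^\alpha$. Averaging over $|z|\le1/r$ gives $\nu(|x|>r)\le Cr^{-\alpha}$. Taking $|z|$ to be a large multiple of $1/r$ then gives $\int_{|x|\le r}|x|^2d\nu\ge cr^{2-\alpha}$ for small $r$. Hence
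$$\frac{d^2}{dR^2}\psi(-R\lambda)=\int(\lambda\cdot x)^2e^{-R\lambda\cdot x}d\nu\asymp R^{\alpha-2}.$$
If $\alpha=1$, then the first derivative grows like $\log R$, which is impossible for an algebraic function.

So $\alpha<1$ and $X_t$ has finite variation. After translating the data to remove the drift,
$$\Psi(\lambda):=-\psi(-\lambda)=\int(1-e^{-\lambda\cdot x})\,d\nu,\qquad|\psi(\mathrm iz)|\le C|z|^\alpha,$$
and $\Xi$ is the interior of the convex cone generated by the support of $\nu$.

{\em Step 3: $\Phi$ and $W$ are polynomials in $t$.}
This is an instance of the propagation of analyticity along a holomorphic parameter, which we prove directly. Fix $x\in\Xi$, and let $h_j=\partial_t^jp_t/j!$ at $t=1$. The Fourier transform of $h_j$ satisfies $|\hat h_j(z)|\le C^j|z|^{\alpha j}/j!$. Since (\ref{E:pt}) is analytic, $|\partial^\beta h_j|\le C^{1+j+|\beta|}\beta!$ on a ball about $x$. Take cut-off functions $\chi_N$ supported in this ball, with $\chi_N(x)=1$ and $|\partial^\beta\chi_N|\le(CN)^{|\beta|}$ for $|\beta|\le N$ \citep[Theorem 1.4.2]{Hormander}. Then, for some $C_1$,
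$$|\hat\chi_N(z)|\le C\min\{1,(C_1N/|z|)^N\},\qquad|\widehat{\chi_Nh_j}(z)|\le C^{j+1}(C_1N/|z|)^N .$$

Let $N=Mj$ for a fixed integer $M\ge2$, and recover $h_j(x)$ from $\widehat{\chi_Nh_j}$ by Fourier inversion. For large $j$, the region $|z|>eC_1N$ contributes at most $C^jN^de^{-Mj}$. In the remaining region, we write the transform as a convolution of $\hat\chi_N$ with $\hat h_j$, and find a contribution of at most $C^jN^{\alpha j+2d}/j!$. Since $\alpha<1$, we get $\limsup|h_j(x)|^{1/j}\le Ce^{-M}$ for every $M$. So $t\mapsto p_t(x)$ is entire.

Now $p_{rt}(rx)=(2\pi r)^{-d/2}W(t,x)e^{-r\Phi(t,x)}$, so $W$ and $\Phi$ are entire in $t$ by Lemma \ref{L:entire}. They are algebraic, so they are polynomials in $t$ of bounded degree. We write
$$\Phi(t,x)=\sum_{k=0}^{m}\phi_k(x)t^k,\qquad\phi_m\not\equiv0,$$
where $\phi_k$ is analytic on $\Xi$ and homogeneous of degree $1-k$.

{\em Step 4: the leading coefficient.}
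The process $X^\eps_t=\eps^{-1/\alpha}X_{\eps t}$ has a density of the form (\ref{E:pt}), with $\Phi$ replaced by $\Phi^\eps=\sum\eps^{k+(1-k)/\alpha}\phi_kt^k$. By the bounds on $\psi(\mathrm iz)$, it converges along a sequence $\eps\to0$ to a driftless L\'evy process $X^0$ in $\bar\Xi$, with uniform convergence of the densities.

The exponent $k+(1-k)/\alpha$ decreases with $k$. If it were either negative or positive at $k=m$, then the densities would tend to zero almost everywhere. So $m=1/(1-\alpha)\ge2$, and on $\Xi$ the density of $X_t^0$ is
\begin{equation}
\label{E:stable}
(2\pi)^{-d/2}\,t^{md/2}\sqrt{\det\nabla^2\phi_m}\ e^{-t^m\phi_m}.
\end{equation}
In particular $X^0$ is $\alpha$-stable. Let $\nu^0$ be its L\'evy measure.

Suppose that $k$ points in the support of $\nu^0$ have their sum in $\Xi$. By making $k$ jumps, $X^0_t$ reaches a compact neighbourhood of the sum with probability at least $ct^k$ as $t\to0$. So $k\ge md/2$, by (\ref{E:stable}).

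The support of $\nu^0$ contains a basis $e_1,\dots,e_d$, whose sum lies in $\Xi$. Hence $m=2$, and no $d-1$ points of the support have their sum in $\Xi$. For each $i$, the cone $\bar\Xi$ therefore has a supporting hyperplane through $\sum_{j\ne i}e_j$, and this hyperplane must contain every $e_j$ with $j\neq i$. So $\Xi$ is the open orthant in this basis. If a point of the support had two non-zero co-ordinates, then adding $d-2$ basis vectors to it would give a point of $\Xi$. Thus $\nu^0$ is carried by the axes, and $X^0$ has independent $\frac12$-stable co-ordinates. After rescaling the axes,
\begin{equation}
\label{E:quadratic}
\Phi^\eps(t,x)=\frac{t^2}2\sum_i\frac1{x_i}+\eps t\,\phi_1(x)+\eps^2\phi_0(x).
\end{equation}

Let $\nu^\eps$ be the L\'evy measure of $X^\eps$. Its Laplace exponent is $\Psi^\eps(\lambda)=\eps\Psi(\lambda/\eps^2)=\min_x\{\Phi^\eps(1,x)+\lambda\cdot x\}$. By the implicit function theorem, this is analytic in $(\eps,\lambda)$ near $\eps=0$ when all $\lambda_i>0$. We identify functions of $x$, $\lambda$ and $u$ by means of $u_i=1/x_i=\sqrt{2\lambda_i}$. Then
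\begin{equation}
\label{E:expansion}
\Psi^\eps=\ell+\eps\Psi_1+\eps^2\Psi_2+\cdots,\qquad\ell=\sum_iu_i,\quad\Psi_1=\phi_1,\quad
\Psi_2=\phi_0-\frac12\sum_ix_i^3\Big(\frac{\partial\phi_1}{\partial x_i}\Big)^2.
\end{equation}

{\em Step 5: small jumps move few co-ordinates.}
For $S\subseteq\{1,\dots,d\}$, let $\partial_S=\prod_{i\in S}\partial/\partial\lambda_i$. We claim that
\begin{equation}
\label{E:anova}
\partial_S\Psi^\eps=O(\eps^{|S|-1}).
\end{equation}
Up to sign, $\partial_S\Psi^\eps$ is the Laplace transform of the positive measure $\mu^\eps_S=(\prod_{i\in S}x_i)\,\nu^\eps$.

We use induction on $k=|S|$, the case $k=1$ being clear. For each $i\in S$, the induction hypothesis and the continuity theorem show that $\eps^{2-k}\mu^\eps_{S\setminus\{i\}}$ converges to a measure on the closed orthant. So $\eps^{2-k}\mu_S^\eps$ converges, along with its Laplace transform, to a measure $\mu$ which is $x_i$ times that limit. As this holds for each $i\in S$, the measure $\mu$ is carried by the set where $x_i>0$ for all $i\in S$.

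Suppose $\mu\ne0$. Then this set has a compact subset $E$ with $\nu^\eps(E)\ge c\eps^{k-2}$. For $j\notin S$, take compact sets $E_j\subseteq\{x_j>0\}$, disjoint from $E$ and from each other, with $\nu^\eps(E_j)\ge c$. Consider the event that, by time $t=\eps$, the process $X^\eps$ makes exactly one jump in each of these $d-k+1$ sets and its other jumps have total size at most one. This event has probability at least $c\eps^{d-k+1}\eps^{k-2}=c\eps^{d-1}$, and it puts $X^\eps_\eps$ in a fixed compact subset of $\Xi$. But (\ref{E:quadratic}) shows that the density there is $O(\eps^d)$. Hence $\mu=0$, and (\ref{E:anova}) follows by analyticity in $\eps$.

Say that $f$ has \emph{interaction order} at most $k$ if $\partial_Sf=0$ whenever $|S|>k$. This means the same thing in the variables $x$, $\lambda$ and $u$. We have shown that $\Psi_1$ and $\Psi_2$ have interaction orders at most two and three, respectively.

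{\em Step 6: the form of $\phi_1$ and the poles of $\phi_0$.}
By Lemma \ref{L:algebraic}, $P(\lambda,\Psi(\lambda))=0$ for a polynomial $P(\lambda,z)$ of total degree at most $2^d$. Give $z$ weight one and each $\lambda_i$ weight two. Let $P_j$ be the part of $P$ whose weight is $j$ less than the highest, so that $\sum\eps^jP_j(\lambda,\Psi^\eps)=0$.

In particular $P_0$ is divisible by the minimal polynomial of $\ell$, which already has total degree $2^d$. So we can normalize $P$ to have
$$P_0(\lambda,z)=\prod_{\sigma\in\{\pm1\}^d}(z-\sigma\cdot u).$$
With $s_S=\sum_{i\in S}u_i$, the terms of order $\eps$ give
\begin{equation}
\label{E:phi1}
\phi_1=-\frac{P_1(\lambda,\ell)}{\prod_{S\ne\emptyset}2s_S}.
\end{equation}
Thus $\phi_1$ is rational in $u$ and homogeneous of degree zero, with at most simple poles on the complex hyperplanes $Z_S=\{s_S=0\}$. Call the restriction of $s_S\phi_1$ to $Z_S$ its residue there. The residue is unchanged when the signs of all $u_i$ with $i\in S$ are reversed. Indeed, on $Z_S$ this reversal fixes $\lambda$ and $\ell$, and it permutes the factors $\ell-\sigma\cdot u$ which do not vanish identically.

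Suppose a rational function of interaction order at most $k$ has a simple pole on $Z_S$. Each derivative with respect to a $u_i$ with $i\in S$ raises the order of the pole, so $|S|\le k$. If $|S|=k$, then the mixed derivative in these variables is independent of the others, so the residue is too.

For $\phi_1$ and $S=\{i,j\}$, the residue is therefore a function of $u_i=-u_j$ alone. It is homogeneous of degree one and even, so it vanishes. Hence $\phi_1$ is a Laurent polynomial in $u$ whose monomials have exponents at least $-1$, degree zero and at most two variables. That is,
$$\phi_1=\sum_{i,j}a_{ij}\frac{u_i}{u_j}=\sum_i\frac{L_i(x)}{x_i},\qquad L_i(x)=\sum_ja_{ij}x_j .$$
For $i\ne j$ we have $\partial_{\{i,j\}}\Psi^\eps\le0$. So $a_{ij}/(u_iu_j^3)+a_{ji}/(u_ju_i^3)\ge0$ on the orthant, which gives $a_{ij}\ge0$.

Now define $\delta$ by
\begin{equation}
\label{E:delta}
\Phi(t,x)=\sum_i\frac{(t+L_i(x))^2}{2x_i}+\delta(x).
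\end{equation}
At $t=1$, the sum on the right has positive definite Hessian for small $x$, and its $F_i$ vanish by Section \ref{S:proof_network}. So Lemma \ref{L:algebraic} gives a polynomial $\tilde P$ for it, with $\tilde P_0=P_0$ as before. Also $\tilde P_1=P_1$, by (\ref{E:phi1}) and because both have degree less than $2^d$ in $z$. Subtracting the terms of order $\eps^2$ in the two equations gives
$$\delta=-\frac{(P_2-\tilde P_2)(\lambda,\ell)}{\prod_{S\ne\emptyset}2s_S}.$$
Thus $\delta$ is rational in $u$ and homogeneous of degree $-1$, with at most simple poles on the $Z_S$. It has interaction order at most three, by (\ref{E:expansion}) and the form of $\phi_1$. So poles can occur only for $|S|\le3$, and for $|S|=3$ the residue depends only on the $u_i$ with $i\in S$.

{\em Step 7: the perfect square.}
In the co-ordinates $u$, the Hessian of a function $f$ with respect to $x$ is the quadratic form
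$$H[f]=\sum_{i,j}\frac{\partial^2f}{\partial u_i\partial u_j}\,du_i\,du_j+2\sum_i\frac{\partial f}{\partial u_i}\,\frac{du_i^2}{u_i}.$$
By Step 3, $\det H[\Phi]$ is the square of a polynomial in $t$. The squares form a closed algebraic subset of the complex polynomials of degree at most $2d$. So this remains true at complex $u$, and it passes to limits.

Suppose that $\delta$ has a pole on $Z_S$, where $|S|$ is two or three, and write $s=s_S$. Take a generic point $u^0\in Z_S$ and an index $k\in S$, and let $N$ be the $k^{th}$ co-ordinate vector. Then $\phi_0$ is the sum of $b/s$ and a function regular at $u^0$, where $b$ is rational and constant along $N$, and $b(u^0)\ne0$. Put
$$u=u^0+sN,\qquad t=\tau/s,\qquad y=\tau^2-2b,\qquad G_A=\sum_{i\in A}du_i^2/u_i .$$
Direct differentiation gives
\begin{equation}
\label{E:local}
s^2H[\Phi]=yG_S+\tau^2G_{S^c}+\frac{2b}s\,ds^2-2\,ds\,db+s\big(\tau H[\phi_1]+H[b]\big)+O(s^2).
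\end{equation}

Let $E=\sum_{i\in S}u_i\,\partial/\partial u_i$, which is tangent to $Z_S$, and let $V$ be its value at $u^0$. Then $G_S(V,\cdot)=ds-(s/u_k)\,du_k$. At $u^0$, we have $H[f](V,Y)=Y(Ef+f)$ for any vector $Y$ supported on $S$. If $|S|=3$, choose also a vector $U$ supported on $S$, independent of $V$, with $ds(U)=0$. Then $G_S(U,U)\ne0$ at $u^0$, since $V$ is a null vector of $G_S$ with orthogonal complement $\ker ds$.

Take the matrix of (\ref{E:local}) in the basis consisting of $s^{1/2}N$, $s^{-1/2}V$, the vector $U$ if present, and the co-ordinate vectors outside $S$. As $s\to0$, it tends to a block diagonal matrix with blocks
$$\begin{pmatrix}2b&y-Eb\\y-Eb&-y+\beta\tau+E^2b+Eb\end{pmatrix},\qquad yG_S(U,U),\qquad\tau^2G_{S^c},$$
where $\beta=(E^2+E)\phi_1$. Taking determinants, we find that
\begin{equation}
\label{E:square}
y^{|S|-2}\big\{(\tau^2-b-Eb)^2-b\,(b+2E^2b+2\beta\tau)\big\}
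\end{equation}
is the square of a polynomial in $\tau$.

\emph{Pairs.} If $|S|=2$, this forces $b+2E^2b=0$ on $Z_S$. Along an orbit of $E$, write $b$ as a Laurent series $\sum b_j\rho^j$ in the scaling parameter $\rho$. Then $(1+2j^2)b_j=0$ for all $j$, so $b=0$. Hence there are no poles with $|S|=2$.

\emph{Triples.} If $|S|=3$, then $Eb=0$ on $Z_S$ by Step 6, and (\ref{E:square}) becomes $y\tau(y\tau-2b\beta)$. Its order at $\tau=0$ must be even, so $\beta=0$ on $Z_S$. But $\beta=2\sum_{i\in S,\,j\notin S}a_{ij}u_i/u_j$. So for each $j\notin S$, the coefficient $a_{ij}$ is the same for all $i\in S$.

We need one more order. The determinant of our matrix is analytic in $s$, and its leading coefficient in $\tau$ does not vanish at $s=0$. So its square root is also analytic in $s$. At either root $\tau=\pm\sqrt{2b}$ of $y$, the determinant vanishes at $s=0$, and it is therefore $O(s^2)$.

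At such a root, the rows corresponding to $V$ and $U$ are $O(s^{1/2})$, with diagonal entries $O(s)$, and the complementary principal minor has a non-zero limit. By (\ref{E:local}), the $(V,U)$ entry is $s^{1/2}\gamma+O(s^{3/2})$, where
$$\gamma=\tau\,U(E\phi_1+\phi_1)+Ub .$$
The coefficient of $s$ in the determinant is thus a non-zero multiple of $\gamma^2$. Hence $\gamma=0$ at both roots, so $Ub=0$ and $U(E\phi_1+\phi_1)=0$ on $Z_S$.

The first of these equations shows that the residue is a constant $b_S$. Since $\beta=0$, the second shows that $\sum_{i,j\in S}a_{ij}u_i/u_j$ is constant on $Z_S$. If $S=\{i,i',j\}$, the absence of a pole of this sum at $u_j=0$ gives $a_{ij}=a_{i'j}$. So there is a single form $L_S$, with non-negative coefficients, such that $L_i-L_S$ is a multiple of $x_i$ for each $i\in S$.

\emph{Overlaps.} Suppose that poles occur for two distinct triples $S$ and $S'$ which intersect. At a generic point of $Z_S\cap Z_{S'}$, no other pole is present and $h=s_{S\cap S'}\ne0$. Approach this point with $s_S=\eta$ and $s_{S'}=\eta/\kappa$, where $\kappa$ is generic, and put $t=\tau/\eta$. Then
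$$\eta^2H[\Phi]=G+\frac{2b_S}\eta\,ds_S^2+\frac{2b_{S'}\kappa^3}\eta\,ds_{S'}^2+O(\eta),$$
where
$$G=y_1G_{S\setminus S'}+y_2G_{S'\setminus S}+y_3G_{S\cap S'}+\tau^2G_{(S\cup S')^c},$$
with $y_1=\tau^2-2b_S$, $y_2=\tau^2-2b_{S'}\kappa^2$ and $y_3=y_1+y_2-\tau^2$.

The leading term of the determinant as $\eta\to0$ is a non-zero multiple of $\det G$ times the Gram determinant of $ds_S$ and $ds_{S'}$ with respect to $G^{-1}$. This Gram determinant is
$$h^2\Big\{\Big(\frac1{y_3}-\frac1{y_1}\Big)\Big(\frac1{y_3}-\frac1{y_2}\Big)-\frac1{y_3^2}\Big\}=-\frac{h^2\tau^2}{y_1y_2y_3}.$$
So $y_1^{|S\setminus S'|-1}y_2^{|S'\setminus S|-1}y_3^{|S\cap S'|-1}$ is a square. But the $y_i$ have distinct simple roots and one of these exponents equals one, which is a contradiction. Hence the triples which carry poles are disjoint.

{\em Step 8: conclusion.}
The function $\delta-\sum_Sb_S/s_S$, with the sum over these triples, is a Laurent polynomial in $u$. Its monomials have exponents at least $-1$, degree $-1$ and at most three variables. It is therefore a linear function of $x$ plus $\sum_jR_j(x)/x_j$, where $R_j$ is a quadratic form with zero diagonal in the variables other than $x_j$.

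Since $\Phi$ is convex in $(t,x)$, so is the limit of $x_j\Phi$ as $x_j\to0$, namely $(t+L_j)^2/2+R_j$ restricted to $x_j=0$. Moving in directions which keep $t+L_j$ fixed shows that $R_j$ is positive semidefinite. Its diagonal is zero, so $R_j=0$.

Take the blocks to be the triples which carry poles, with $c_S=2b_S$, together with the remaining singletons. Adding a multiple of $x_i$ to $L_i$ changes (\ref{E:delta}) only by a linear function of $(t,x)$. So, up to an affine term, $\phi=\Phi(1,\cdot)$ has the form (\ref{E:network}) with non-negative coefficients. Finally, $\det\nabla^2\phi$ never vanishes, so the factors $T_B^2-c_B/s_B^2$ in (\ref{E:w}), which are positive near the origin, are positive everywhere. As shown in Section \ref{S:proof_network}, this is the bound (\ref{E:cbound}). This proves (c).

\subsection{Proof of Theorem \ref{T:regular}}
\label{S:proof_regular}

Since $\cM$ is regular, the sets $\{\theta:D(x,\theta)\le r\}$ are compact subsets of $\Theta$, and their volume is analytic in $r>0$. By Theorem \ref{T:volume}(i), it equals $w(x)(2\pi r)^{d/2}/\Gamma(d/2+1)$ for all $r$. Hence
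$$\int_\Theta e^{n(x\cdot\theta-\psi(\theta))}\,d\theta=\Big(\frac{2\pi}n\Big)^{d/2}w(x)\,e^{n\phi(x)}$$
for all real $n>0$.

Normalizing the integrand gives a log-concave density with maximum $(n/2\pi)^{d/2}/w(x)$. Differentiating twice in $x$ shows that its covariance matrix is $n^{-2}(\nabla^2\log w+n\nabla^2\phi)$. Letting $n\to0$, we see that $\nabla^2\log w$ is positive semidefinite.

For a log-concave density on $\R^d$, the squared maximum times the determinant of the covariance matrix is bounded by a constant depending only on $d$ \citep{BGVV14}. So $\det(n^{-1}\nabla^2\log w+\nabla^2\phi)$ stays bounded as $n\to0$, which forces $\nabla^2\log w=0$.

Now work at a point where $g=I$, after a linear change of co-ordinates, and sum over repeated indices. Differentiating $\log w=-\frac12\log\det g$ twice with respect to $x$ gives
$$\operatorname{tr}\nabla^2\log w=-\tfrac12\big(\kappa_{iijj}-\kappa_{iik}\kappa_{jjk}-\kappa_{ijk}\kappa_{ijk}\big),$$
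where the $\kappa$'s are the cumulants. Combining this with the formula for $F_1$ in \citep{Dowty15}, we obtain
$$0=F_1=\tfrac18\kappa_{iijj}-\tfrac18\kappa_{iik}\kappa_{jjk}-\tfrac1{12}\kappa_{ijk}\kappa_{ijk}
=\tfrac1{24}\kappa_{ijk}\kappa_{ijk}-\tfrac14\operatorname{tr}\nabla^2\log w .$$
So the third derivatives of $\psi$ vanish everywhere, and $\psi$ is quadratic.

\end{document}
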